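# DP-LSSGD Forgets Slowly: Tight Bounds on Privacy Amplification by Iteration under Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses, differentially private stochastic gradient descent (DP-SGD) forgets old records. If only the last iterate is released, the privacy cost of a record used $N$ steps earlier is divided by $N$. DP Laplacian smoothing SGD (DP-LSSGD) multiplies each noisy gradient by a fixed matrix, an operation usually regarded as free post-processing. We show that smoothing can reduce the factor $N$ to $\log^2N$, even for logistic regression. We also show that no fixed preconditioner is worse, whatever its condition number. Both facts follow from a formula that gives the worst-case amplification of every preconditioner up to universal constants. With $k$ distinct eigenvalues, the worst factor is of order $k^2N^{1/k}$. We also determine the worst-case privacy of cyclic DP-LSSGD for every smoothing strength and number of epochs.

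## 1 Introduction

DP-SGD [1] protects training data by adding Gaussian noise to every gradient. Its usual analysis composes the privacy costs of all steps, as if every iterate were published.

When only the final model is published, later noise also helps to hide earlier records. Feldman, Mironov, Talwar and Thakurta [12] called this *privacy amplification by iteration*. For smooth convex losses, $N$ noisy steps divide the privacy cost of a record by $N$. Consequently, $E$ passes over $N$ batches cost no more than $1+(E-1)/N$ uses of the Gaussian mechanism [19]. Composition would charge for $E$ uses.

Wang, Gu, Boedihardjo, Barekat and Osher [18] introduced DP-LSSGD, which applies Laplacian smoothing [16] of strength $\sigma$ to each noisy gradient. This multiplies the noise term of their convex utility bound by $\gamma\approx(1+4\sigma)^{-1/2}$. By post-processing and composition, they obtain the same privacy guarantee as for DP-SGD. A remark in their appendix suggests that the true guarantee may be much stronger. Their algorithm returns only its last iterate, so we ask:

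*How far can the composition guarantee of DP-LSSGD be improved on smooth convex losses?*

We answer this question for batches visited in a fixed order. Smoothing can remove almost all of the amplification that DP-SGD enjoys, but a factor of $\log^2N$ always survives.

### 1.1 Our Contributions

We measure privacy by the *leakage* $R$: the released model is as private as $R$ uses of the Gaussian mechanism. Let $\kappa$ be the condition number of the preconditioner. In this summary the losses are $L$-smooth and the step size is $1/L$.

- We determine, up to universal constants, the worst-case leakage of a record used once, for **every** fixed preconditioner (Theorem 1). It is always $O(1/\log^2N)$, independently of $\kappa$ and of the dimension.
- We show that Laplacian smoothing is, up to constants, the worst preconditioner with its condition number. Its leakage is $\Theta(1/(N/\kappa+\log^2N))$ (Proposition 2).
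- We determine the leakage of cyclic DP-LSSGD (Theorem 2). For large $\sigma$, the noise standard deviation required by composition can be lowered by at most a factor $O(\log N)$.

**Table 1.** Worst-case leakage of the last iterate on smooth convex losses.

| Setting | DP-SGD | DP-LSSGD, earlier methods | DP-LSSGD, this work |
|---|---|---|---|
| One use | $1/N$ | $\le\min\{1,\kappa/N\}$ | $\Theta\big(1/(N/\kappa+\log^2N)\big)$ |
| One use, $\sigma$ fixed, $N\to\infty$ | $1/N$ | $\le\kappa/N$ | $(1-o(1))\,\kappa/N$ |
| $E\le N$ epochs, $\sigma\ge EN$ | $\le2$ | $\le E$ | $\Theta(1+E/\log^2N)$ |
| $E=N$ epochs, $2\le\sigma\le N$ | $\le2$ | $O(\sigma)$ | $\Theta(\sqrt\sigma/\log\sigma)$ |

### 1.2 Related Work

The closest work is [12]. Applied in the norm induced by the preconditioner, its argument gives the bound $\kappa/N$ in Rényi divergence. This gives no amplification when $\kappa\ge N$. For ordinary noisy gradient descent, [2, 19, 5] treat multiple epochs, bounded domains, strong convexity and Gaussian DP. Amplification has been extended to ADMM [6] and to Hölder gradients on bounded domains [7]. It fails for averaged iterates [11] and for unrestricted nonconvex losses [3]. We know of no earlier amplification bound for preconditioned descent that is independent of $\kappa$, and of no lower bound that depends on the spectrum.

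Our proofs borrow several ideas. Steering one run onto another by shifting its noise is coupling by change of measure [4], and it underlies [12, 5]. Combining a quadratic potential with a multiple of the cocoercivity inequality is standard in the analysis of first-order methods [9, 14]. Ganguli, Huh and Sompolinsky [13] showed that non-normal linear dynamics can protect a signal from later noise by amplifying it. Turning a vector through many small contractions is a classical device, used for linear regression in [10].

### 1.3 Notation

Vectors and matrices are in boldface. The Euclidean norm is $\|\cdot\|$, and $\|\mathbf y\|_{\mathbf A}^2=\langle\mathbf y,\mathbf A\mathbf y\rangle$. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 1.4 Organization

Section 2 defines the algorithm and its leakage, and Section 3 states the results. Section 4 applies them to logistic regression and to noise calibration. Section 5 concludes. The proofs are in the appendices.

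## 2 Problem Setup and Algorithm

### 2.1 DP-LSSGD

Let $\mathbf A$ be a symmetric $d\times d$ matrix with smallest eigenvalue $1$ and largest eigenvalue $\kappa$. Any positive definite preconditioner has this form after the step size is rescaled. From a fixed $\mathbf w^0$, the algorithm computes

$$
\mathbf w^{t+1}=\mathbf w^t-\eta\mathbf A^{-1}\big(\nabla F_t(\mathbf w^t)+\nu\mathbf z_t\big),\qquad t=0,\dots,T-1,
\tag{1}
$$

and releases $\mathbf w^T$. Here $F_t$ is the average loss on batch $t$, and the $\mathbf z_t$ are independent standard Gaussian vectors.

DP-SGD is the case $\mathbf A=\mathbf I$. DP-LSSGD uses the circulant matrix $\mathbf A_\sigma$ with first row $(1+2\sigma,-\sigma,0,\dots,0,-\sigma)$. Its eigenvalues are $1+4\sigma\sin^2(\pi j/d)$. Whenever $\mathbf A_\sigma$ appears, we assume $d\ge\max\{3,4\sqrt\sigma\}$. Then $1+3\sigma\le\kappa\le1+4\sigma$, and $\kappa=1+4\sigma$ for even $d$.

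### 2.2 Leakage of the Last Iterate

**Definition 1 (Gaussian DP [8]).** Two distributions are *$\mu$-GDP* if, at every type I error, no test between them has smaller type II error than the best test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

An *instance* consists of a set $I$ of sensitive steps and two sequences $(F_t)$, $(F_t')$ of convex functions with $L$-Lipschitz gradients. We require $F_t=F_t'$ for $t\notin I$, and

$$
\sup_{\mathbf w}\|\nabla F_t(\mathbf w)-\nabla F'_t(\mathbf w)\|\le\Delta\qquad\text{for }t\in I.
$$

With $G$-Lipschitz losses and batches of size $b$, replacing one record gives $\Delta=2G/b$.

**Definition 2 (Leakage).** The leakage of an instance is the least $R$ for which the two laws of $\mathbf w^T$ are $(\Delta/\nu)\sqrt R$-GDP. We consider two worst cases.

- $R_1(\mathbf A,N)$ is the supremum over instances with $T\ge N$ and $I=\{T-N\}$.
- $R_{\rm cyc}(\mathbf A,N,E)$ is the supremum over instances in which $T=EN$, both sequences have period $N$, and $I$ is a residue class modulo $N$.

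Thus $R_1$ concerns a record used once, and $R_{\rm cyc}$ gives the ordinary DP guarantee of $E$ passes over $N$ batches. Composition gives $R_1\le1$ and $R_{\rm cyc}\le E$.

Throughout, we write

$$
\ell=\eta L,\qquad \tau=\ell N,
$$

and assume $0<\ell\le1\le\tau$.

## 3 Main Theory

The leakage depends on which scales the spectrum occupies. For an eigenvalue $a$, put $\bar a=\min\{a,\tau\}$. Let $1=\lambda_1<\dots<\lambda_r$ be the powers of $4$ for which $[\lambda_j,4\lambda_j)$ contains some $\bar a$. Define

$$
M_r=\frac{\tau}{\lambda_r},\qquad M_j=M_{j+1}+\sqrt{M_{j+1}\frac{\lambda_{j+1}}{\lambda_j}}\quad(j=r-1,\dots,1).
\tag{2}
$$

**Theorem 1 (One use, any preconditioner).** For every $\mathbf A$,

$$
10^{-5}\frac{\ell}{M_1}\le R_1(\mathbf A,N)\le10^4\frac{\ell}{M_1}.
$$

For a fixed matrix and a long run, we also obtain the exact constant.

**Proposition 1.** For every $\mathbf A$,

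$$
\frac N\kappa\le\frac1{R_1(\mathbf A,N)}\le\frac N\kappa+326\sqrt{N/\ell}.
$$

In particular, $N R_1(\mathbf A,N)\to\kappa$ as $N\to\infty$.

Evaluating (2) gives the following.

**Proposition 2.**

(a) For every $\mathbf A$,

$$
R_1(\mathbf A,N)\lesssim\left(\frac N\kappa+\frac{\log^2(e\tau)}{\ell}\right)^{-1}.
$$

For $\mathbf A=\mathbf A_\sigma$, the two sides are of the same order.

(b) Let $1\le k\le\frac12\log\tau$. Over all matrices with at most $k$ distinct eigenvalues, the supremum of $R_1(\mathbf A,N)$ is of order $\ell\,k^{-2}\tau^{-1/k}$. This order is attained in dimension $k$.

**Remark 1.** Here is the intuition for $\ell=1$. The noise is isotropic in the coordinates $\mathbf A\mathbf w$, but gradient steps contract a different norm. Convex losses can therefore move the difference between two runs to a mode with eigenvalue $a$, where a step of noise hides only $1/a$ as much. Moving it up one scale in $Ka$ steps loses a fraction of about $1/K$ of the signal and admits about $K$ units of noise. Crossing $r$ scales calls for $K\approx r$, and so admits about $r^2$ units. The Laplacian has eigenvalues at every scale.

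For repeated passes over the data, set

$$
B=\max\big\{1,\sqrt{E\tau/\kappa}\big\},\qquad\Lambda=\log(e+\tau/B),\qquad X=\frac EN+\frac{\ell E}{\Lambda(\Lambda+B)}.
$$

**Theorem 2 (Cyclic training).** For every $\mathbf A$ and every $E\ge1$,

$$
R_{\rm cyc}(\mathbf A,N,E)\lesssim1+X.
$$

For every $\sigma\ge0$,

$$
R_{\rm cyc}(\mathbf A_\sigma,N,E)\gtrsim\ell+X.
$$

In particular, $R_{\rm cyc}(\mathbf A_\sigma,N,E)\asymp1+X$ when $\eta=1/L$.

**Remark 2.** Each lower bound comes from a linear statistic of $\mathbf w^T$ that is exactly Gaussian, with the same variance on both datasets. The lower bounds therefore apply at every point of the $(\epsilon,\delta)$ curve and to every Rényi divergence.

## 4 Examples

### 4.1 Logistic Regression

Our hard instances (Lemma 6) have batch losses

$$
\frac1{2\eta}\langle\mathbf w,\mathbf H_t\mathbf w\rangle\pm\frac\Delta2\mathbf 1_{t\in I}\langle\mathbf e,\mathbf w\rangle,
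\tag{3}
$$

where $\|\mathbf e\|=1$ and $0\preceq\mathbf H_t\preceq\ell\mathbf I$ has rank at most one. They are limits of binary logistic regression problems, so a Lipschitz assumption does not remove the effect.

Let $G=2\sqrt L$, and choose $\mathbf x_t$ with $\mathbf x_t\mathbf x_t^\top=4\mathbf H_t/\eta$. Then $\|\mathbf x_t\|\le G$. Fill batch $t$ with $b/2$ pairs $(\mathbf x_t,1),(\mathbf x_t,-1)$. Its average logistic gradient is

$$
\tfrac12\tanh\big(\langle\mathbf x_t,\mathbf w\rangle/2\big)\mathbf x_t=\mathbf H_t\mathbf w/\eta+O(\|\mathbf w\|^3).
$$

In the sensitive batch, replace one pair by $(\mathbf 0,1)$ and $(G\mathbf e,\mp1)$. All losses are $G$-Lipschitz and $L$-smooth. The datasets differ in one label, and their batch gradients differ in norm by exactly $\Delta=G/b$.

Take $\mathbf w^0=\mathbf 0$, keep $\Delta/\nu$ fixed, and let $b\to\infty$. By induction on $t$, for every noise realization, $\mathbf w^t/\Delta$ converges to its value for (3). Hence the error probabilities of threshold tests on the statistic in Remark 2 converge. The lower limit of the leakage therefore obeys all our lower bounds.

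### 4.2 The Noise Term after Calibration

The gain in the convex analysis of [18] comes from the noise term $\gamma d\nu^2$. Here $\gamma=\operatorname{tr}(\mathbf A_\sigma^{-1})/d\asymp(1+\sigma)^{-1/2}$, and both algorithms use the same $\nu$.

Suppose instead that each algorithm uses the least noise that makes its output $\mu$-GDP, so that $\nu^2\asymp\Delta^2R_{\rm cyc}/\mu^2$. Take $\ell=1$, $E=N$ and $2\le\sigma\le N$. Then $B\asymp N/\sqrt\sigma$ and $\Lambda\asymp\log\sigma$. Theorem 2 gives $R_{\rm cyc}\asymp\sqrt\sigma/\log\sigma$ for DP-LSSGD and $R_{\rm cyc}\asymp1$ for DP-SGD. In this regime, smoothing reduces the noise term by a factor of order $\log\sigma$, compared with $\sqrt\sigma$ at equal noise.

## 5 Conclusions

Post-processing each gradient preserves the privacy of the whole trajectory, but it can greatly weaken the privacy of the last iterate. We determined the size of this effect for every fixed preconditioner and found that Laplacian smoothing is extremal.

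The results do not contradict the composition guarantee of [18]. Our lower bounds use a fixed batch order, whereas that guarantee is for secret random batches. The corresponding question for secret batches remains open, as does the best constant in the $\log^2N$ law.

## Appendix A. Proof of the Main Theorems

Put $M_{r+1}=0$, $K_j=\lambda_jM_j$ and $D_j=\lambda_j(M_j-M_{j+1})$. Then $D_r=K_r=\tau$ and $M_j=\sum_{i\ge j}D_i/\lambda_i$. For $j<r$,

$$
D_j^2=\lambda_jK_{j+1},\qquad K_j\le\tfrac34K_{j+1},\qquad\lambda_j\le D_j\le\tfrac12D_{j+1}.
\tag{4}
$$

The identity is (2). Since $M_{j+1}\ge1$, we have $\lambda_j\le\lambda_{j+1}/4\le K_{j+1}/4$. Thus $\lambda_j\le D_j\le K_{j+1}/2$, and $K_j=(\lambda_j/\lambda_{j+1})K_{j+1}+D_j\le\frac34K_{j+1}$. The last inequality follows from the identity if $j+1<r$, and from $D_{r-1}\le K_r/2$ otherwise.

### A.1 Privacy Guarantee – Steering One Run onto the Other

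The first lemma is a case of fully adaptive composition [17]. We include the short proof.

**Lemma 1.** Let $\boldsymbol\xi_t$ be a measurable function of $\mathbf z_0,\dots,\mathbf z_{t-1}$, with $\sum_{t<T}\|\boldsymbol\xi_t\|^2\le\mu^2$ always. Then the laws of $(\mathbf z_t)_{t<T}$ and $(\mathbf z_t+\boldsymbol\xi_t)_{t<T}$ are $\mu$-GDP.

*Proof.* Append one step so that the sum equals $\mu^2$. This can only help a test. Each $\boldsymbol\xi_t$ can be written recursively as a function of the earlier shifted vectors. The log-likelihood ratio at an observation $(\mathbf x_t)$ is then $\sum_t\langle\boldsymbol\xi_t,\mathbf x_t\rangle-\mu^2/2$. Under the unshifted law, successive conditioning gives $\mathbb E\exp(s\sum_t\langle\boldsymbol\xi_t,\mathbf x_t\rangle)=e^{s^2\mu^2/2}$ for all real $s$. So the likelihood ratio has the same law as for $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. The Neyman–Pearson lemma completes the proof. ∎

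Work in an orthonormal eigenbasis of $\mathbf A$, with eigenvalues $a_i$. A *budget* is a nonnegative function $q$ on the spectrum. Define

$$
V_q(\mathbf v)=\sum_i\frac{v_i^2}{q(a_i)},
$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Call $\mathbf g$ *allowed at* $\mathbf v$ if $\|\mathbf g\|^2\le\ell\langle\mathbf g,\mathbf A^{-1}\mathbf v\rangle$.

Write $q\to q'$ if there is a linear map $\mathbf v\mapsto\mathbf u$ such that

$$
\|\mathbf u\|^2+V_q(\mathbf v+\mathbf u-\mathbf g)\le V_{q'}(\mathbf v)
$$

for all $\mathbf v$ and all $\mathbf g$ allowed at $\mathbf v+\mathbf u$. The relation remains true if $q'$ is decreased. We write $q\to^nq'$ for a chain of $n$ such relations. Arrows run backward in training time.

**Lemma 2.** Suppose that $q_T=0$ and $q_{t+1}\to q_t+h_t$ for $0\le t<T$, where the constants $h_t$ are positive for $t\in I$ and zero otherwise. Then the leakage is at most $\sum_{t\in I}1/h_t$.

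*Proof.* Run (1) on $(F_t)$ to obtain $\mathbf w^t$. Run it on $(F'_t)$ with noise $\nu\mathbf z_t+\Delta\mathbf u_t$ to obtain $\hat{\mathbf w}^t$. Set

$$
\mathbf v_t=\frac{\mathbf A(\mathbf w^t-\hat{\mathbf w}^t)}{\eta\Delta},\quad
\mathbf g_t=\frac{\nabla F_t(\mathbf w^t)-\nabla F_t(\hat{\mathbf w}^t)}\Delta,\quad
\mathbf s_t=\frac{\nabla F'_t(\hat{\mathbf w}^t)-\nabla F_t(\hat{\mathbf w}^t)}\Delta,
$$

and $\mathbf g_T=\mathbf 0$. Then $\mathbf v_{t+1}=\mathbf v_t-\mathbf g_t+\mathbf s_t+\mathbf u_t$ and $\|\mathbf s_t\|\le\mathbf 1_{t\in I}$.

A convex $L$-smooth function satisfies $\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|^2\le L\langle\nabla F(\mathbf x)-\nabla F(\mathbf y),\mathbf x-\mathbf y\rangle$ [15, Theorem 2.1.5]. Hence $\mathbf g_t$ is allowed at $\mathbf v_t$.

Choose $\mathbf u_t$ by applying $q_{t+1}\to q_t+h_t$ to $\mathbf v_t-\mathbf g_t+\mathbf s_t$, which depends only on earlier noise. By Cauchy–Schwarz in each coordinate,

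$$
\|\mathbf u_t\|^2+V_{q_{t+1}}(\mathbf v_{t+1}-\mathbf g_{t+1})\le V_{q_t+h_t}(\mathbf v_t-\mathbf g_t+\mathbf s_t)\le V_{q_t}(\mathbf v_t-\mathbf g_t)+\frac{\mathbf 1_{t\in I}}{h_t}.
$$

Since $\mathbf v_0=\mathbf g_0=\mathbf 0$, summing gives $\sum_t\|\mathbf u_t\|^2+V_0(\mathbf v_T)\le\sum_{t\in I}1/h_t$. In particular $\mathbf v_T=\mathbf 0$. So the output on $(F_t)$ equals the output on $(F_t')$ with shifted noise. Apply Lemma 1 with $\boldsymbol\xi_t=\Delta\mathbf u_t/\nu$. ∎

**Lemma 3.** Every budget satisfies $q\to1$. Moreover, $q\to q'$ if there is one number $m>0$ such that, for every eigenvalue $a$,

$$
q(a)\ge\ell m,\qquad q'(a)\le q(a)+1-\frac\ell m\Big(m-\frac{q(a)}a\Big)^2.
\tag{5}
$$

We call the subtracted term the *toll*. It vanishes when $q(a)=am$.

*Proof.* For the first claim take $\mathbf u=-\mathbf v$, which forces $\mathbf g=\mathbf 0$.

For the second, let $\chi$ be the toll, and put $\tilde q=q/(1+\chi/q)\ge q-\chi$. In one coordinate,

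$$
\frac{(x-g)^2}q+\frac2m\Big(\frac{gx}a-\frac{g^2}\ell\Big)
=\frac{x^2}q+2gx\Big(\frac1{am}-\frac1q\Big)-g^2\Big(\frac2{\ell m}-\frac1q\Big).
$$

The last bracket is at least $1/(\ell m)$. Maximizing over $g$ bounds the right side by $x^2/q+\chi x^2/q^2=x^2/\tilde q$. Summing over coordinates gives $V_q(\mathbf x-\mathbf g)\le V_{\tilde q}(\mathbf x)$ whenever $\mathbf g$ is allowed at $\mathbf x$.

Finally, $u_i=-v_i/(\tilde q(a_i)+1)$ gives $\|\mathbf u\|^2+V_{\tilde q}(\mathbf v+\mathbf u)=V_{\tilde q+1}(\mathbf v)\le V_{q'}(\mathbf v)$. ∎

Write $am$ for the budget $a\mapsto am$. Lemma 3 gives

$$
am\to a(m+1/\kappa)\qquad\text{for all }m\ge0.
\tag{6}
$$

### A.2 Privacy Guarantee – One Use

**Lemma 4.** We have $0\to^Nh$ for the constant budget $h=M_1/(10^4\ell)$.

*Proof.* If $h\le1$, use the first claim of Lemma 3. So assume $h>1$. With $c=1/104$, define

$$
t_0=0,\qquad t_j=\lfloor cD_j/\ell\rfloor,\qquad m_t=\frac1{12}\sum_{j=1}^r\frac{(t_j-t)_+}{\lambda_j}.
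$$

By (4), $t_{j-1}\le t_j/2$ and $t_r\le N$. We construct budgets $q_N=0,q_{N-1},\dots,q_0$ with $q_0\ge h$, and verify $q_t\to q_{t-1}$ using $m=m_t$ in (5).

Fix an eigenvalue $a$ with $\bar a\in[\lambda_j,4\lambda_j)$, and let $\theta=t_{j-1}$.

*Steps $t>\theta$.* Set $q_t(a)=\bar am_t$ for $t\ge\theta$. For $t>\theta$,

$$
q_{t-1}(a)-q_t(a)\le\frac{4\lambda_j}{12}\sum_{i\ge j}\frac1{\lambda_i}\le\frac49.
$$

If $a\le\tau$, the toll is zero. If $a>\tau$, then $j=r$ and $\tau<4\lambda_r$, so the toll is at most

$$
\ell m_t\le\ell m_\theta\le\frac{c\tau}{12\lambda_r}<\frac12.
\tag{7}
$$

Thus (5) holds when $m_t>0$. When $m_t=0$ and $t\ge1$, we have $t>\theta$ for every eigenvalue. Then $q_{t-1}\le1$, and the first claim of Lemma 3 applies.

If $\theta=0$, the construction is complete. Since $M_1/\ell>10^4$,

$$
q_0(a)\ge m_0\ge\frac1{12}\Big(\frac{cM_1}\ell-\frac43\Big)\ge h.
$$

*Steps $1\le t\le\theta$.* Now $j\ge2$, so $p:=\ell/\bar a\le1/4$. For $i\ge j$ we have $t_i-\theta\ge t_i/2\ge cD_i/(4\ell)$. Hence

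$$
Q:=q_\theta(a)=\bar am_\theta\ge\frac{cK_j}{48\ell}\ge\frac{cM_1}{48\ell}\ge2h.
$$

By (4),

$$
\sum_{t=1}^\theta(m_t-m_\theta)\le\frac1{24}\Big(\sum_{i<j}\frac{t_i^2}{\lambda_i}+\theta^2\sum_{i\ge j}\frac1{\lambda_i}\Big)\le\frac{c^2}{24\ell^2}\Big(4K_j+\frac{K_j}3\Big).
$$

Put $x_t=m_t/m_\theta-1$, which is nonnegative and nonincreasing. The last two displays give

$$
p\sum_{t=1}^\theta x_t\le\frac{26c}3=\frac1{12},\qquad x_t\le\frac1{12pt},\qquad\ell m_t=pQ(1+x_t)\le\frac Q3.
\tag{8}
$$

It therefore suffices to satisfy the second inequality of (5) while keeping $q_t(a)\ge Q/2$ for $0\le t\le\theta$.

If $a>\tau$, set $q_{t-1}(a)=q_t(a)-pQx_t$. By (8), these values stay in $[11Q/12,Q]$. By (7), the toll is at most $\ell m_t\le pQx_t+1/2$, as required.

If $a\le\tau$, set $q_t(a)=Q(1-\zeta_t)$, where

$$
\zeta_\theta=0,\qquad\zeta_{t-1}=\zeta_t+p\,\frac{(x_t+\zeta_t)^2}{1+x_t}.
$$

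Each decrease of the budget is exactly the toll. It remains to show $\zeta_t\le1/2$.

First, $\zeta_t\le1/(12pt)$ for $1\le t\le\theta$, by downward induction. Indeed, for $t\ge2$, (8) gives

$$
\zeta_{t-1}\le\frac1{12p}\Big(\frac1t+\frac1{3t^2}\Big)\le\frac1{12p(t-1)}.
$$

Let $t_*=\min\{\theta,\lceil1/p\rceil\}$. Then $\zeta_t\le1/12$ for $t\ge t_*$, and $pt_*\le5/4$. Below $t_*$, use $(x+\zeta)^2/(1+x)\le x+\zeta^2$. A second downward induction gives

$$
\zeta_t\le\frac1{12}+\frac1{12}+\frac54\cdot\frac14<\frac12.\qquad∎
$$

*Proof of the upper bound in Theorem 1.* Use the chain of Lemma 4 on the last $N$ steps, with $h_{T-N}=h$ and $q_t=0$ for $t\le T-N$. Lemma 2 gives $R_1\le1/h$. ∎

### A.3 Privacy Guarantee – Cyclic Training

**Lemma 5.** Let $m>0$, let $n\ge1$ be an integer, and put $\rho=\min\{n,\sqrt{m/\ell}\}$. Then

$$
am\to^n am+\frac\rho4\log\frac{en}\rho.
$$

*Proof.* For $0\le t\le n$, let $m_t=m+\frac\rho4\log(n/\max\{t,\rho\})$. Then $m_n=m$, $\ell/m_t\le\rho^{-2}$, and $0\le m_{t-1}-m_t\le1/4$. We again verify $q_t\to q_{t-1}$ using $m_t$ in (5). Fix $a$, and let $\theta=\min\{n,\lceil a\rho\rceil\}\ge\rho$.

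For $t\ge\theta$, set $q_t(a)=am_t$. For $t>\theta$ the toll is zero, and the increment is at most $a\rho/(4(t-1))\le1/4$.

For $t\le\theta$, set

$$
q_t(a)=am_\theta+y_t,\qquad y_t=\sum_{s=t+1}^\theta\Big(\frac12-\frac18\log^2\frac\theta s\Big).
$$

The average of $\log^2(\theta/s)$ over $t<s\le\theta$ is at most $\int_0^1\log^2x\,dx=2$. Therefore $(\theta-t)/4\le y_t\le(\theta-t)/2$. The lower bound gives $q_t(a)\ge m_t\ge\ell m_t$. For $t\ge1$, the upper bound gives $y_t/a\le\rho/2$. The toll is then at most

$$
\frac{(m_t-m_\theta)^2+(y_t/a)^2}{\rho^2}\le\frac1{16}\log^2\frac\theta t+\frac14.
$$

Since $q_{t-1}(a)-q_t(a)=\frac12-\frac18\log^2(\theta/t)$, condition (5) holds. Finally, $\theta/\rho\ge\log(e\theta/\rho)$ gives

$$
q_0(a)-am\ge\frac\rho4\log\frac n\theta+\frac\theta4\ge\frac\rho4\log\frac{en}\rho.\qquad∎
$$

*Proof of the upper bound in Theorem 2.* In Lemma 2, give the last sensitive step $h_t=1$, with zero budgets from that step on. Budgets before the first sensitive step may also be zero. Consecutive sensitive steps are $N$ apart, so it remains to give a chain of length $N$ for each gap.

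If $N=1$, the relation $0\to1$ gives $R_{\rm cyc}\le E\le X$. If $B\le\Lambda$, use Lemma 4 in every gap. By (12) in Appendix B, $M_1\gtrsim\log^2(e\tau)\gtrsim\Lambda^2$. Thus $R_{\rm cyc}\lesssim1+\ell E/\Lambda^2\lesssim1+X$.

Now let $N\ge2$ and $B>\Lambda$, so that $B=\sqrt{E\tau/\kappa}$. Put $n=\lfloor N/2\rfloor\ge N/3$ and $m^{(i)}=in/\kappa$. For the $i$-th gap from the end, (6) and Lemma 5 give

$$
am^{(i-1)}\to^{N-n}am^{(i)}\to^n am^{(i)}+h^{(i)},
$$

where $h^{(i)}=\frac{\rho_i}4\log(en/\rho_i)$ and $\rho_i=\min\{n,\sqrt{m^{(i)}/\ell}\}$.

If $\rho_i=n$, then $1/h^{(i)}\le12/N$. Otherwise $B\sqrt{i/(3E)}\le\ell\rho_i\le B$. In that case $n/\rho_i\ge\max\{1,\tau/(3B)\}$, which implies $\log(en/\rho_i)\ge\Lambda/2$. Lemma 2 gives

$$
R_{\rm cyc}\le1+\frac{12E}N+\frac{8\ell}{\Lambda B}\sum_{i=1}^{E-1}\sqrt{\frac{3E}i}\le1+\frac{12E}N+\frac{28\ell E}{\Lambda B}\lesssim1+X.\qquad∎
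$$

### A.4 Lower Bound – Paths and Hard Instances

Call a sequence $\mathbf y^0,\mathbf y^1,\dots$ a *path* if

$$
\|\mathbf A(\mathbf y^s-\mathbf y^{s+1})\|^2\le\ell\langle\mathbf A(\mathbf y^s-\mathbf y^{s+1}),\mathbf y^s\rangle\quad\text{for all }s.
$$

Paths may pause, and may be scaled, concatenated or truncated. Adding a constant vector supported on eigenvectors that the path does not use also preserves the condition.

**Lemma 6.** For any path $\mathbf y^0,\dots,\mathbf y^T$, unit vector $\mathbf e$ and set $I$, some instance of the form (3) has leakage at least

$$
\frac{\big(\sum_{t\in I}\langle\mathbf y^{T-1-t},\mathbf e\rangle\big)^2}{\sum_{s<T}\|\mathbf y^s\|^2}.
\tag{9}
$$

If $\mathbf y^{s+N}$ is a fixed multiple of $\mathbf y^s$, the instance can be taken $N$-periodic.

*Proof.* For $s=T-1-t$, let $\mathbf g=\mathbf A(\mathbf y^s-\mathbf y^{s+1})$ and $\mathbf H_t=\mathbf g\mathbf g^\top/\langle\mathbf g,\mathbf y^s\rangle$. Take $\mathbf H_t=\mathbf 0$ if $\mathbf g=\mathbf 0$. Then $0\preceq\mathbf H_t\preceq\ell\mathbf I$ and $(\mathbf A-\mathbf H_t)\mathbf y^s=\mathbf A\mathbf y^{s+1}$. In the periodic case, the matrices of one period satisfy this identity in every period, by linearity.

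For the losses (3), the update (1) gives

$$
\langle\mathbf A\mathbf y^s,\mathbf w^{t+1}\rangle=\langle\mathbf A\mathbf y^{s+1},\mathbf w^t\rangle\mp\frac{\eta\Delta}2\mathbf 1_{t\in I}\langle\mathbf y^s,\mathbf e\rangle-\eta\nu\langle\mathbf y^s,\mathbf z_t\rangle.
$$

So $\langle\mathbf A\mathbf y^0,\mathbf w^T\rangle$ is Gaussian with variance $\eta^2\nu^2\sum_{s<T}\|\mathbf y^s\|^2$. Its two means differ by $\eta\Delta\sum_{t\in I}\langle\mathbf y^{T-1-t},\mathbf e\rangle$. ∎

We call $\|\mathbf y\|_{\mathbf A}^2$ the *energy* of $\mathbf y$.

**Lemma 7.** Let $\mathbf e,\mathbf e'$ be orthonormal eigenvectors with eigenvalues $a,a'$, and put $a_*=\max\{a,a'\}$. The following $n$-step paths exist in their span.

(a) *Rotation.* If $\ell n\ge20a_*$, there is a path from $\mathbf e'$ to a positive multiple of $\mathbf e$. Its energy decreases, and ends at no less than $e^{-20a_*/(\ell n)}$ times its initial value.

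(b) *Pumping.* Suppose $\ell n\ge a$, $0\le\omega\le1/2$, $x,\tilde x\ge0$, and

$$
8a|\tilde x-x|\max\{x,\tilde x\}\le a'\omega\le\ell n/4.
$$

Then equal steps along the segment from $\mathbf e'+x\mathbf e$ to $(1-\omega)\mathbf e'+\tilde x\mathbf e$ form a path.

(c) *Transfer.* If $a\le a'$ and $\ell n\ge a$, there is a path from $\mathbf e'$ whose final $\mathbf e$-coordinate $x>0$ satisfies

$$
\frac1{ax^2}\le\frac1{a'}+\frac{320}{\ell n}.
$$

Along it, the squared $\mathbf e'$-coordinate is at most $1$ and the squared $\mathbf e$-coordinate is at most $3x^2$.

*Proof.* (a) Identify $x'\mathbf e'+x\mathbf e$ with the complex number $\sqrt{a'}x'+i\sqrt ax$. At each step, multiply by $\zeta=e^{-\psi+i\phi}$, where $\phi=\pi/(2n)$ and $\psi=4a_*\phi^2/\ell$. Since $\psi\le\phi\le1$,

$$
a_*|1-\zeta|^2\le a_*(\psi^2+\phi^2)\le\ell\psi/2\le\ell\operatorname{Re}(1-\zeta).
$$

This implies the path condition. The total angle is $\pi/2$, and the energy is multiplied by $e^{-2n\psi}=e^{-2\pi^2a_*/(\ell n)}$.

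(b) On a segment from $\mathbf y$ to $\tilde{\mathbf y}$, the functional $\langle\mathbf A(\mathbf y-\tilde{\mathbf y}),\cdot\rangle$ is smallest at $\tilde{\mathbf y}$. So it suffices that

$$
\frac{(a'\omega)^2+a^2(\tilde x-x)^2}{\ell n}\le a'\omega(1-\omega)-a\tilde x(\tilde x-x).
$$

By the hypotheses, the left side is at most $3a'\omega/8$ and the right side is at least $3a'\omega/8$.

(c) If $\ell n\ge20a'$, use (a) and the inequality $e^s\le1+2s$ on $[0,1]$. Otherwise use (b) from $\mathbf e'$, with $\omega=\ell n/(40a')$ and final coordinate $\sqrt{\ell n/(320a)}$. ∎

### A.5 Lower Bound – One Use

*Proof of the lower bound in Theorem 1.* Choose eigenvalues $a_j$ with $\bar a_j\in[\lambda_j,4\lambda_j)$ and $a_1=1$, and unit eigenvectors $\mathbf e_j$. Note that $a_j=\bar a_j$ for $j<r$.

Pause at $\mathbf e_r$ for $N$ steps. Then, for $j=r-1,\dots,1$, apply a scaled transfer from $\mathbf e_{j+1}$ to $\mathbf e_j$ in $n_j=\lceil2560D_j/\ell\rceil$ steps, leaving the other coordinates fixed. By (4), $\ell n_j\ge a_j$.

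Let $x_j$ be the $\mathbf e_j$-coordinate at the end of this transfer, with $x_r=1$. Put $\mathcal E_j=\bar a_jx_j^2$. Lemma 7(c) and (4) give

$$
\frac{\mathcal E_{j+1}}{\mathcal E_j}\le1+\frac{320\cdot4\lambda_{j+1}}{2560D_j}=1+\frac{M_j-M_{j+1}}{2M_{j+1}}.
\tag{10}
$$

Let $S_j=\sum_{i\ge j}\mathcal E_i(M_i-M_{i+1})$. We claim $S_j\le2\mathcal E_jM_j$. This is clear for $j=r$. By downward induction and (10),

$$
S_j\le\mathcal E_j(M_j-M_{j+1})+2\mathcal E_{j+1}M_{j+1}\le2\mathcal E_jM_j.
$$

Keep the last $N$ points of the path as $\mathbf y^0,\dots,\mathbf y^{N-1}$, and append a pause. The squared $\mathbf e_j$-coordinate never exceeds $3\mathcal E_j/\lambda_j$. For $j<r$, it is nonzero at no more than $n_1+\dots+n_j\le10240D_j/\ell$ of these points. For $j=r$, there are only $N=D_r/\ell$ points. Therefore

$$
\sum_{s<N}\|\mathbf y^s\|^2\le\frac{30720}\ell S_1\le\frac{61440}\ell\mathcal E_1M_1.
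$$

Apply Lemma 6 with $T=N$, $I=\{0\}$ and $\mathbf e=\mathbf e_1$. The numerator of (9) is $x_1^2=\mathcal E_1$, so $R_1\ge\ell/(61440M_1)$. ∎

*Proof of Proposition 1.* By (6), $0\to^NN/\kappa$, so Lemma 2 gives $R_1\le\kappa/N$.

If $\kappa=1$, a constant path gives equality. Otherwise pause for $N$ steps, and make one transfer from eigenvalue $\kappa$ to eigenvalue $1$ in $n=\lceil\sqrt{N/\ell}\rceil$ steps. Keeping the last $N$ points as above gives

$$
\frac1{R_1}\le\frac N{x^2}+3n\le\frac N\kappa+\frac{320N}{\ell n}+3n\le\frac N\kappa+326\sqrt{N/\ell}.\qquad∎
$$

### A.6 Lower Bound – Cyclic Training

We use one property of the Laplacian:

$$
\text{for }j\ge0\text{ with }4^j\le\kappa,\text{ the interval }[4^j,4^{j+1})\text{ contains an eigenvalue of }\mathbf A_\sigma.
\tag{11}
$$

Indeed, consecutive distinct eigenvalues have ratio at most $4$. For the first pair this follows from $d\ge4\sqrt\sigma$. For the others it follows from $\sin(\pi(i+1)/d)\le2\sin(\pi i/d)$ for $1\le i\le d/2$.

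*Proof of the lower bound in Theorem 2.* Let $\mathbf e_1$ be a unit eigenvector with eigenvalue $1$. In Lemma 6, the constant path $\mathbf e_1$ gives $R_{\rm cyc}\ge E/N$. The path $(1-\ell)^s\mathbf e_1$, with $T-1\in I$, gives $R_{\rm cyc}\ge\ell$.

Put $W=20(\Lambda+B)$. It remains to show $R_{\rm cyc}\gtrsim\ell E/(\Lambda W)$. If $\tau<48W$, this follows from $R_{\rm cyc}\ge E/N$. If $\kappa<\tau/W$, then $EW<E\tau/\kappa\le W^2$, and it follows from $R_{\rm cyc}\ge\ell$. So assume $\tau\ge48W$ and $\kappa\ge\tau/W$, and set

$$
J=\Big\lfloor\log_4\frac\tau{12W}\Big\rfloor,\qquad\mathcal E=\frac\tau{160\Lambda W},\qquad\omega=\frac\tau{\kappa W^2}.
$$

Then $1\le J\le\Lambda$, $4^J\le\kappa$ and $\omega\le1/(400E)$. By (11), we may choose unit eigenvectors $\mathbf e_j$ with eigenvalues $a_j\in[4^{j-1},4^j)$ for $j\le J$, where $a_1=1$. Let $\mathbf e'$ be a unit eigenvector with eigenvalue $\kappa$. It is orthogonal to all of them.

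*One period.* Start at $\mathbf y^0=\mathbf e'+x_0\mathbf e_J$, where $x_0=\sqrt{\mathcal E/a_J}$. Keeping the $\mathbf e'$-coordinate fixed, rotate the other component through

$$
\mathbf e_J,\ \mathbf e_{J-1},\ \dots,\ \mathbf e_1,\ \dots,\ \mathbf e_{J-1},\ \mathbf e_J.
$$

Use $\lceil W4^j/\ell\rceil$ steps for each rotation between $\mathbf e_{j-1}$ and $\mathbf e_j$. The total is at most $\frac{16}3W4^J/\ell\le N/2$ steps.

Each rotation keeps at least a fraction $e^{-20/W}$ of this component's energy. So at the turning point $s_*$, the $\mathbf e_1$-coordinate is at least $\sqrt{\mathcal E/3}$. The component returns as $x\mathbf e_J$, with $(1-20\Lambda/W)x_0\le x\le x_0$.

In the remaining $n\ge N/2$ steps, pump to $\mathbf y^N=(1-\omega)\mathbf y^0$. Lemma 7(b) applies with $\tilde x=(1-\omega)x_0$. Indeed, $a_J\le\ell n$ and $8\mathcal E\le\kappa$, and

$$
8a_J|\tilde x-x|\max\{x,\tilde x\}\le8\mathcal E\max\{\omega,20\Lambda/W\}\le\kappa\omega=\tau/W^2\le\ell n/4.
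$$

Now bound $\sum_{s<N}\|\mathbf y^s\|^2$. The $\mathbf e'$-coordinate contributes at most $N$. The other coordinates contribute at most $(2W4^j/\ell)\,\mathcal E/4^{j-2}=32W\mathcal E/\ell$ per rotation, hence at most $0.4N$ over all rotations. During pumping they contribute at most $N\mathcal E/4^{J-1}\le1.2N$. The sum is therefore at most $3N$.

*All periods.* Extend the path by $\mathbf y^{s+N}=(1-\omega)\mathbf y^s$. Let $I$ consist of the steps $t$ with $T-1-t\equiv s_*\pmod N$, and take $\mathbf e=\mathbf e_1$. Since $(1-\omega)^E\ge1/2$, Lemma 6 gives a periodic instance with leakage at least

$$
\frac{(E/2)^2\,\mathcal E/3}{3NE}=\frac{\ell E}{5760\,\Lambda W}.\qquad∎
$$

## Appendix B. Calculation of $M_1$

By (2), $\lambda_{j+1}/\lambda_j=(M_j-M_{j+1})^2/M_{j+1}$. Multiplying these identities and using $\tau=\lambda_rM_r$ gives

$$
\sqrt\tau=\sqrt{M_1}\prod_{j<r}\frac{M_j-M_{j+1}}{\sqrt{M_j}}.
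$$

The $j$-th fraction is at most $2(\sqrt{M_j}-\sqrt{M_{j+1}})$, so the $r$ factors sum to at most $3\sqrt{M_1}$. By the AM–GM inequality and $e^s\ge1+s$,

$$
M_1\ge\frac{r^2\tau^{1/r}}9\ge\frac{\log^2(e\tau)}{36}.
\tag{12}
$$

In the other direction, completing the square in (2) gives

$$
\sqrt{M_1}\le\sqrt{\tau/\lambda_r}+\frac12\sum_{j<r}\sqrt{\lambda_{j+1}/\lambda_j}.
\tag{13}
$$

*Proof of Proposition 2.* (a) The upper bound on $R_1$ combines Theorem 1, (12) and Proposition 1. For $\mathbf A_\sigma$, (11) gives $\lambda_j=4^{j-1}$ and $\min\{\kappa,\tau\}/4<\lambda_r\le\tau$. Then (13) gives $M_1\lesssim\tau/\kappa+\log^2(e\tau)$, and Theorem 1 gives the matching lower bound.

(b) With at most $k$ distinct eigenvalues, $r\le k$. The function $r^2\tau^{1/r}$ decreases for $r\le\frac12\log\tau$, so (12) gives $M_1\ge k^2\tau^{1/k}/9$.

Conversely, take $\rho=\tau^{1/k}\ge e^2$ and $\mathbf A=\operatorname{diag}(1,\rho,\dots,\rho^{k-1})$. Then $r=k$, and $\tau/\lambda_r$ and all the ratios $\lambda_{j+1}/\lambda_j$ are at most $4\rho$. By (13), $M_1\le(k+1)^2\tau^{1/k}$. Theorem 1 completes the proof. ∎
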